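# Variance of Markov-Chain Score Estimators: A Short Proof by Conditioning on Acceptance Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Score climbing estimates a variational gradient from a single Markov-chain state, from $N$ consecutive states, or from $N$ parallel chains. The main theorem of Anonymous [2022] compares the variances of these estimators. Its proof rests on the Smith–Tierney formula for the independent Metropolis–Hastings (IMH) kernel and on a positivity result of Tan. We give a self-contained proof that needs neither. Given its acceptance threshold, an IMH step is an orthogonal projection, and these projections are nested. This bounds every autocovariance in a few lines. One clause of the theorem, its finite-$N$ lower bound, is false as printed. We give a two-state counterexample and prove a corrected bound. All other clauses, and both accompanying bias theorems, are proved at full strength.

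## 1 INTRODUCTION

Variational inference approximates a posterior $\pi$ by a member $q=q_\lambda$ of a tractable family. For the inclusive Kullback–Leibler (KL) divergence $D_{\mathrm{KL}}(\pi\|q_\lambda)$, the negative gradient is the posterior mean of the score $s=\nabla_\lambda\log q_\lambda$. Naesseth et al. [2020] estimate this mean from one state of a Markov chain, and Ou and Song [2020] from $N$ consecutive IMH states.

Anonymous [2022], which we call *the source*, proposes taking one step on each of $N$ independent chains. Its main result, Theorem 2, states that at stationarity the parallel estimator has the smallest variance of the three, and gives two lower bounds on its advantage over the sequential estimator. The proof imports the exact $k$-step IMH kernel [Smith and Tierney, 1996] and the positivity of part of that kernel [Tan, 2006]. It then sums a weighted geometric series and estimates the resulting rational function.

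This paper replaces both imported results by one conditioning argument, and the finite series never has to be evaluated. The shorter calculation also exposes an error in one of the two lower bounds.

- ➤ We show that $k$ IMH steps act as a single random projection (**Section 3.1**).
- ➤ We deduce the variance theorem, with its finite-$N$ bound corrected (**Section 3.2**).
- ➤ We give short proofs of the two bias theorems (**Section 3.3**).
- ➤ We show that the uncorrected finite-$N$ bound can fail for every choice of its constant (**Section 4**).

## 2 BACKGROUND

**Independent Metropolis–Hastings** Let $\pi$ and $q$ be probability densities with respect to a $\sigma$-finite measure, with $q>0$ on $\mathcal Z=\{\pi>0\}$. On $\mathcal Z$, put
$$w=\pi/q,\qquad u=1/w,\qquad w^*=\sup w\in[1,\infty].$$
Outside $\mathcal Z$, set $w=0$ and $u=\infty$. From $z\in\mathcal Z$, the IMH kernel $K$ draws $Y\sim q$ and an independent $V\sim\mathrm{Uniform}(0,1)$. It moves to $Y$ if $V<w(Y)/w(z)$ and otherwise stays at $z$. The rejection probability is
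$$r(z)=1-\int\min\{q(y),\,\pi(y)u(z)\}\,dy .$$
The integrand lies between $\pi(y)/w^*$ and $\pi(y)u(z)$, and $r\ge0$. Hence
$$\rho:=(1-u)_+\ \le\ r\ \le\ 1-1/w^*. \tag{1}$$

**The Three Estimators** As in the source's theorems, $\lambda$ is held fixed. The estimators are
$$g_{\rm single}=s(Z_1),\qquad g_{\rm seq}=\frac1N\sum_{n=1}^N s(Z_n),\qquad g_{\rm par}=\frac1N\sum_{i=1}^N s\big(Z_1^{(i)}\big).$$
The sequential estimator uses $K$. The parallel chains are independent. In the variance theorem, the single and parallel estimators may use any $\pi$-invariant kernel.

Write $\Delta=s-\mathbb E_\pi s$ and $\sigma^2=\mathbb E_\pi\Delta^2$. We state variance results for one coordinate of the score. Summing over coordinates gives the same results for the total variance, with $\|\Delta\|^2$ in place of $\Delta^2$.

## 3 ANALYSIS OF THE SCORE ESTIMATORS

### 3.1 MOTIVATION AND OVERVIEW

**Acceptance Thresholds** Define the *threshold* of a step, and the associated level sets, by
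$$T=V\,u(Y),\qquad S_t=\{z\in\mathcal Z: u(z)>t\}.$$
The threshold does not depend on the current state, and a state accepts the proposal exactly when it lies in $S_T$.

Let $P_t$ be the operator that averages a function over $S_t$ and leaves it unchanged elsewhere:
$$P_tf(z)=\begin{cases}\mathbb E_\pi[f\mid S_t],&z\in S_t,\\ f(z),&z\notin S_t.\end{cases}$$
If $\pi(S_t)=0$, take $P_t$ to be the identity. Thus $P_t$ is the orthogonal projection of $L^2(\pi)$ onto the functions that are constant on $S_t$.

**Outline of the Argument** There are three steps.

❶ Given $T=t$, the proposal is an exact draw from $\pi(\cdot\mid S_t)$, so the step acts as $P_t$.

❷ The projections are nested, so only the smallest threshold matters in a product.

❸ The quadratic form of a projection is a squared norm, which can only decrease when we discard the integral over $S_t$.

**Theorem 1.** *Let $k\ge1$, let $T_1,\dots,T_k$ be independent copies of $T$, and put $m=\min_iT_i$. Then $K^k=\mathbb E[P_m]$, and for every $f\in L^2(\pi)$,*
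$$\langle f,K^kf\rangle_\pi=\mathbb E\,\|P_mf\|_\pi^2\ \ge\ \mathbb E_\pi\big[f^2r^k\big]. \tag{2}$$

*Proof.* Appendix A.1.

### 3.2 VARIANCE OF THE ESTIMATORS

**Theorem 2.** *Suppose that the chains are stationary, $\sigma^2<\infty$ and $N\ge2$.*

*(a) The variances are*
$$\mathbb V[g_{\rm single}]=\sigma^2,\qquad \mathbb V[g_{\rm seq}]=\frac{\sigma^2}N+C_{\rm gap},\qquad \mathbb V[g_{\rm par}]=\frac{\sigma^2}N,$$
*where*
$$C_{\rm gap}\ \ge\ \frac2N\sum_{k=1}^{N-1}\Big(1-\frac kN\Big)\mathbb E_\pi\big[\Delta^2r^k\big]\ \ge\ 0. \tag{3}$$

*(b) If $\mathbb E_\pi w<\infty$, then, allowing the value $+\infty$ on either side,*
$$\lim_{N\to\infty}\frac N2\,C_{\rm gap}\ \ge\ \sigma^2\big\{e^{D_{\mathrm{KL}}(\pi\|q)}-1\big\}+\mathrm{Cov}_\pi(\Delta^2,w). \tag{4}$$

*(c) If $\Delta^2$, $1/w$ and $\Delta^2/w$ are $q$-integrable, then*
$$C_{\rm gap}\ \ge\ \frac2N\Big[2\sigma^2+C\big\{e^{D_{\mathrm{KL}}(q\|\pi)}-3\big\}+\mathrm{Cov}_q(\Delta^2,1/w)-R\Big]-\frac{6\sigma^2}{N^2}, \tag{5}$$
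*where $C=\mathbb E_q\Delta^2$ and $R=\mathbb E_\pi\big[\Delta^2(u-1)(u-2)\mathbf 1\{u>2\}\big]$.*

*Proof.* Appendix A.2.

**Comparison with the Original Statement** The integrability conditions only ensure that the displayed covariances are defined. The weight $w$ need not be bounded. Parts (a) and (b) contain the source's variance identities, its assertion $C_{\rm gap}\ge0$, and its large-$N$ bound. Inequality (3) is its Equation (31), from which it derives both lower bounds.

The source's finite-$N$ claim is (5) without $R$ and with an unspecified $\mathcal O(N^{-2})$ remainder. Its proof uses the same constant $C$. If $w\ge1/2$, then $R=0$ and we recover that claim with an explicit remainder. In general the claim is false, as Section 4 shows.

### 3.3 BIAS OF THE ESTIMATORS

Now let each chain use $K$ and start from a density $\eta$. Write $\mathrm{Bias}[g]=\|\mathbb Eg-\mathbb E_\pi s\|$. The source also derives its two bias theorems from the Smith–Tierney formula. Neither requires a formula for $K^k$.

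**Theorem 3.** *If $\eta\le M\pi$ and $\|s\|\le L$, then*
$$\mathrm{Bias}[g_{\rm par}]\le\sqrt2\,L(1+M)\sqrt{D_{\mathrm{KL}}(\pi\|q)}+L\Big(1-\frac1{w^*}\Big).$$
*Moreover, $\mathrm{Bias}[g_{\rm par}]\le\sqrt2\,L(1+2M)\sqrt{D_{\mathrm{KL}}(\pi\|q)}$.*

*Proof.* Appendix A.3.

The first bound is the source's Theorem 3, whose proof gives the constant $2L(1+M)$. The second bound removes the additive term, so for fixed $L$ and $M$ the bias vanishes with the divergence.

**Theorem 4.** *If $\eta\le M\pi$ and $\mathbb E_\pi\|s\|<\infty$, then for every $N$,*
$$\big|\mathrm{Bias}[g_{\rm seq}]-\mathrm{Bias}[g_{\rm par}]\big|\le M\,\mathbb E_\pi\|s\|.$$

*Proof.* Appendix A.4.

The source's Theorem 4 bounds the same quantity by
$$C_1\max\{n(1-1/w^*)^{n-1}-1,\,1\}+C_2(1-1/w^*),$$
with $C_1=\mathbb E_q\|s\|+M\,\mathbb E_\pi\|s\|$ and $C_2\ge0$. This expression is at least $C_1$ for every $n$, so our bound implies it.

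## 4 EVALUATION ON A TWO-STATE EXAMPLE

**Setup** Let $\mathcal Z=\{0,1\}$ and $\pi(1)=1/50$. Take the Bernoulli family $q_\lambda(1)=1/(1+e^{-\lambda})$ at $\lambda=0$. Then $q$ is uniform and $s(z)=z-1/2$.

**Proposition 1.** *In this example, for every $N\ge2$ and every $C\ge0$,*
$$\frac N2\,C_{\rm gap}<\frac1{50},\qquad\text{whereas}\qquad 2\sigma^2+C\big\{e^{D_{\mathrm{KL}}(q\|\pi)}-3\big\}+\mathrm{Cov}_q(\Delta^2,1/w)>5 .$$

*Proof.* Appendix A.5.

**Consequence** The source's finite-$N$ bound fails at order $1/N$, so no $\mathcal O(N^{-2})$ remainder can repair it. Replacing each state by a unit interval gives the same counterexample with Lebesgue densities.

The error occurs in the source's Equation (45), which substitutes $1-1/w$ for $r$ by monotonicity. The function involved simplifies to $(1-1/N)r+(1-2/N)r^2$. It is increasing on $[0,1]$, but $1-1/w$ can be large and negative. Substituting the positive part $\rho$ is valid, and this produces the term $R$.

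## 5 RELATED WORKS

**Variance of IMH** The inequality in (2) is due to Tan [2006], in the form used by the source, and builds on Smith and Tierney [1996]. Our contribution to it is the direct proof.

Parts of Theorem 2 have other known proofs. The sign of $C_{\rm gap}$ follows quickly from positivity of the IMH operator; see, for example, Liu et al. [2024]. Part (b) follows from Proposition 2 and Corollary 2 of Deligiannidis and Lee [2018], which use a variance identity for the chain of accepted states together with positivity of that chain. Neither route supplies the lag-by-lag bound needed for (3). Kim et al. [2022] study the same estimators and prove upper bounds under bounded weights and scores.

**Level Sets and Projections** Writing a minimum as an integral of products of indicators is a standard way to prove one-step positivity. Bertholom et al. [2026] use it for multiple-try samplers, and Rudolf and Ullrich [2013] prove positivity of several samplers through projections. Step ❶ is a probabilistic form of this device.

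The algebra in step ❷, taking powers of a mixture of nested averaging operators, underlies the ultrametric semigroups of Bendikov et al. [2014]. The spectral structure of IMH is also known, from Liu [1996] for finite spaces and from Gåsemyr [2006] and Atchadé and Perron [2007] for general ones.

**Couplings and Priorities** When IMH chains share their random numbers, they coalesce as soon as the chain of largest weight accepts [Liu, 1996, Deligiannidis et al., 2024]. This is the pathwise counterpart of the nesting used here. Kurennoy et al. [2026] and Shin et al. [2026] represent the final law of IMH started from $q$ by priority sampling, or a race, among the proposals. That idea is close to our use of the smallest threshold. We apply it to the joint law of two states of a stationary chain.

## 6 DISCUSSIONS

The proof of the variance theorem uses one joint density, the product rule for nested projections, monotone convergence and Jensen's inequality. Its conclusions all come from (3). The terms are nonnegative, the first two give the finite-$N$ bound, and the whole series gives the asymptotic bound.

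The first inequality in (3) is sharp. If $\mathbb E_\pi[\Delta\mid w]=0$, then $P_t\Delta$ vanishes on $S_t$ and step ❸ discards nothing. This happens, for example, when $\pi$ and $q$ are centered Gaussians and $s$ is the score for the mean.

Like the source's theorems, these results concern a fixed proposal. They do not address the dependence between chains that is created by adapting a shared $\lambda$.

## A PROOFS

### A.1 Proof of Theorem 1

Given $Y=y\in\mathcal Z$, the threshold is uniform on $(0,u(y))$. On $\{T<\infty\}$, the pair $(Y,T)$ therefore has density
$$\frac{q(y)}{u(y)}\,\mathbf 1\{t<u(y)\}=\pi(y)\,\mathbf 1\{y\in S_t\},\qquad y\in\mathcal Z,\ t>0.$$
So, given $T=t<\infty$, the proposal has law $\pi(\cdot\mid S_t)$. States in $S_t$ accept it and all others stay put, which is the transition $P_t$. If $T=\infty$, nothing moves, and $P_\infty$ is the identity. Hence $K=\mathbb E[P_T]$. In particular, $K$ preserves $\pi$.

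If $t\le t'$, then $S_{t'}\subseteq S_t$, so the range of $P_t$ is contained in that of $P_{t'}$. Thus $P_tP_{t'}=P_{t'}P_t=P_t$. By independence of the thresholds,
$$K^k=\mathbb E[P_{T_1}\cdots P_{T_k}]=\mathbb E[P_m].$$

Since $P_m$ is an orthogonal projection and $P_mf=f$ outside $S_m$,
$$\langle f,K^kf\rangle_\pi=\mathbb E\,\|P_mf\|_\pi^2\ \ge\ \int f(z)^2\,\mathbb P(z\notin S_m)\,\pi(dz).$$
Finally, $\mathbb P(z\notin S_m)=\mathbb P(T\ge u(z))^k=r(z)^k$. ∎

### A.2 Proof of Theorem 2

**Part (a)** Every state has law $\pi$ and the parallel chains are independent. This gives $\mathbb V[g_{\rm single}]=\sigma^2$ and $\mathbb V[g_{\rm par}]=\sigma^2/N$. Among $N$ consecutive states there are $N-k$ pairs at lag $k$, so expanding the variance of $g_{\rm seq}$ gives
$$\frac N2\,C_{\rm gap}=\sum_{k\ge1}\Big(1-\frac kN\Big)_+\langle\Delta,K^k\Delta\rangle_\pi. \tag{6}$$
By (2) and (1),
$$\langle\Delta,K^k\Delta\rangle_\pi\ \ge\ \mathbb E_\pi[\Delta^2r^k]\ \ge\ \mathbb E_\pi[\Delta^2\rho^k]\ \ge\ 0. \tag{7}$$
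This proves (3).

**Part (b)** We have $\sum_{k\ge1}\rho^k=(w-1)_+\ge w-1$. Monotone convergence in (6), together with (7), gives
$$\lim_{N\to\infty}\frac N2\,C_{\rm gap}\ \ge\ \mathbb E_\pi[\Delta^2(w-1)]=\sigma^2(\mathbb E_\pi w-1)+\mathrm{Cov}_\pi(\Delta^2,w).$$
By Jensen's inequality, $\mathbb E_\pi w\ge e^{\mathbb E_\pi\log w}=e^{D_{\mathrm{KL}}(\pi\|q)}$. This proves (4).

**Part (c)** Keep only $k=1,2$ in (6). By (7), and since $N\ge2$ and $\rho\le1$,
$$\frac N2\,C_{\rm gap}\ \ge\ \mathbb E_\pi[\Delta^2(\rho+\rho^2)]-\frac{3\sigma^2}N .$$
Next, $\rho+\rho^2\ge(1-u)(2-u)\mathbf 1\{u\le2\}$. Indeed, the two sides agree for $u\le1$, and the right side is nonpositive for $u>1$.

Since $\mathbb E_qu<\infty$, the proposal is concentrated on $\mathcal Z$, where $q=u\pi$. Therefore
$$\begin{aligned}
\mathbb E_\pi[\Delta^2(\rho+\rho^2)]&\ge\mathbb E_\pi[\Delta^2(2-3u+u^2)]-R\\
&=2\sigma^2-3C+\mathbb E_q[\Delta^2u]-R\\
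&=2\sigma^2+C(\mathbb E_qu-3)+\mathrm{Cov}_q(\Delta^2,u)-R .
\end{aligned}$$
By Jensen's inequality, $\mathbb E_qu\ge e^{D_{\mathrm{KL}}(q\|\pi)}$. This proves (5). ∎

### A.3 Proof of Theorem 3

Put $\delta=\int|\pi-q|$. The new state equals the proposal $Y\sim q$ unless a rejection occurs, so
$$\mathrm{Bias}[g_{\rm par}]\le\|\mathbb E_qs-\mathbb E_\pi s\|+\mathbb E\|s(Z_1)-s(Y)\|\le L\delta+2L\,\mathbb E_\eta r .$$
By the definition of $r$,
$$\begin{aligned}
\mathbb E_\pi r&=\iint\big(\pi(z)q(y)-q(z)\pi(y)\big)_+\,dy\,dz\\
&\le\iint\Big[(\pi-q)_+(z)\,q(y)+q(z)\,(q-\pi)_+(y)\Big]dy\,dz=\delta .
\end{aligned}$$
Hence $\mathbb E_\eta r\le M\delta$. Also $\mathbb E_\eta r\le1-1/w^*$ by (1). So $2\,\mathbb E_\eta r$ is bounded both by $M\delta+1-1/w^*$ and by $2M\delta$. Pinsker's inequality, $\delta\le\sqrt{2D_{\mathrm{KL}}(\pi\|q)}$, gives the two claims. ∎

### A.4 Proof of Theorem 4

Invariance gives $0\le\eta K^n\le M\pi K^n=M\pi$. The measures $\frac1N\sum_{n=1}^N\eta K^n$ and $\eta K$ therefore have densities $a$ and $b$ with respect to $\pi$, both taking values in $[0,M]$. By the triangle inequality,
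$$\big|\mathrm{Bias}[g_{\rm seq}]-\mathrm{Bias}[g_{\rm par}]\big|\le\big\|\mathbb E_\pi[(a-b)s]\big\|\le M\,\mathbb E_\pi\|s\|. \qquad∎$$

### A.5 Proof of Proposition 1

Here $\Delta(z)=z-1/50$, $\sigma^2=49/2500$, $u(0)=25/49$ and $u(1)=25$. The transition probabilities are $K(0,1)=1/98$ and $K(1,0)=1/2$. Thus $K\Delta=(1-\frac1{98}-\frac12)\Delta=\frac{24}{49}\Delta$, and (6) gives
$$\frac N2\,C_{\rm gap}\le\sigma^2\sum_{k\ge1}\Big(\frac{24}{49}\Big)^k=\frac{24}{25}\,\sigma^2<\frac1{50}.$$
On the other hand, $e^{D_{\mathrm{KL}}(q\|\pi)}=\sqrt{u(0)u(1)}=25/7>3$, so the term containing $C$ is nonnegative. The covariance alone exceeds $5$:
$$\mathrm{Cov}_q(\Delta^2,u)=\frac14\big(\Delta^2(1)-\Delta^2(0)\big)\big(u(1)-u(0)\big)=\frac14\cdot\frac{24}{25}\cdot\frac{1200}{49}=\frac{288}{49}. \qquad∎$$
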